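# Optimal Local Aggregation of Markov Kernels for Log-Concave Distribution Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally-weighted Markov chain selects one of $n$ kernels with a probability that depends on its current state. We determine how fast such a chain can be, and which weights attain that speed, for every log-concave target and every set of update directions. The rule is explicit: select a direction with probability inversely proportional to the room left to move along it. Up to logarithmic factors, no reversible chain using these directions mixes faster from a warm start. The optimal mixing time is the value of a semidefinite program involving only the covariance matrix and the mean conditional variances. No smoothness or strong convexity is assumed. For a segment blurred by uniform noise in dimension $d$, the rule beats every single-site random scan by a factor $d$ up to logarithms, uniformly as the noise vanishes.

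## 1. Introduction

Many MCMC algorithms are assembled from simple kernels, each of which moves the state along one direction. Their running time depends on how the next kernel is selected. A random scan uses a fixed probability vector $\omega$. Maire and Vandekerkhove [15] replace it by a function $\varpi(x)$ of the current state and restore reversibility with an accept-reject step. They were motivated by noise vanishing distributions: laws of $Z+\sigma\zeta$ in which $Z$ lives on a low-dimensional set and $\sigma$ is small.

They ask how the best state-dependent weights compare with the best constant ones, and leave the optimal choice of $\varpi$ open. For a path on a discrete hypercube they prove a gain of $d/2$ when $\sigma=0$. For $\sigma>0$, their computations show a gain in the transient phase but a loss in the asymptotic rate. They suggest that the right analysis would use bounds with an additive offset.

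We solve the optimal weight problem, up to logarithmic factors, for all log-concave targets. The answer is simplest for single-site updates. Let $X\sim\pi$ and $\ell_i^2=\mathbb E\,\mathrm{var}(X_i\mid X_{-i})$. Among all reversible chains that change one coordinate at a time, the smallest warm-start mixing time is, up to powers of $\log(2d)$,

$$
S(\pi):=\max_{\varepsilon\in\{-1,1\}^d}\ \mathrm{var}\Big(\sum_{i=1}^d\varepsilon_i\frac{X_i}{\ell_i}\Big). \tag{1}
$$

It is attained by a locally-weighted random walk Metropolis algorithm whose weights are computed from evaluations of the unnormalized density. Constant weights cannot attain it in general.

**Example 1.** Let $d\ge2$ and $0<\sigma\le1$. Let $\pi_\sigma$ be the law of $Z\mathbf 1_d+\sigma\zeta$, where $Z$ and $\zeta$ are independent and uniform on $[-1,1]$ and $[-1,1]^d$. The $d$ coordinates fill a window of width almost $2\sigma$, and the sampler has to slide this window. Only the few coordinates near its edges can move it, and their labels keep changing. A random scan finds one of them about once in $d$ iterations, whereas a local rule can recognize them because they have little room on one side. We show that every single-site random scan needs order $d^3/\sigma^2$ iterations. Our algorithm needs $d^2/\sigma^2$, up to powers of $\log d$.

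Section 3 defines the algorithm. Section 4 states its convergence bound (Theorem 1) and its optimality (Theorem 2). Section 5 analyses Example 1 and shows that an additive offset is unavoidable. The longer proofs are in Sections 7 and 8.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\mathbf 1_d=(1,\dots,1)$, $\preceq$ for the order on symmetric matrices, and $\|\cdot\|_{\rm TV}$ for the total variation distance, with values in $[0,1]$. The Dirichlet form of a $\pi$-reversible kernel $P$ is
$$\mathcal E_P(f)=\tfrac12\iint(f(y)-f(x))^2\,\pi(dx)P(x,dy).$$
A distribution $\pi_0$ is $M$-warm if $\pi_0\le M\pi$. The mixing time $t_{\rm mix}(P)$ is the least $t$ such that $\|\pi_0P^t-\pi\|_{\rm TV}\le1/12$ for every $2$-warm $\pi_0$.

## 2. Related work

Our results touch on three subjects: constant selection probabilities, locally informed samplers, and fastest mixing chains.

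For Gaussian targets, linear functions determine the spectral gap of the random-scan Gibbs sampler [1]. Optimizing $\omega$ is then a convex problem [7, 21], and the quantity $T^\star$ below reduces to its value. For smooth, strongly log-concave targets there are bounds in terms of condition numbers [2, 23], extended to non-uniform scans by Power [21]. For convex bodies, Kook and Vempala [12] bound the gap of coordinate hit-and-run through the inradius and the Poincaré constant. These bounds depend better on the initial distribution than ours. Beyond the Gaussian case, however, they do not identify the rate on a given target, and they concern constant weights.

State-dependent selection is used in locally-balanced proposals [25] and tempered Gibbs sampling [26]. It yields dimension-free mixing in some variable selection problems [27]. Our rule resembles [26], the Gauss–Southwell rule in optimization, and the switching rule of the coordinate sampler [24]: it favours coordinates that are under strain. The algorithm also uses the slice variable and doubling search of Neal [17]. Its steps are proportional to the distance to the boundary, as in [16].

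The fastest mixing reversible chain on a finite graph solves a semidefinite program as large as the graph [5]. Vertex conductance determines its speed up to a square and a logarithm [19]. Here the program has size $d$ and no square is lost. Pozza and Zanella [22] limit the gain of multiproposal methods by combining linear test functions with a maximal inequality. Our lower bound follows the same pattern.

The main work is the matching upper bound. It uses duality, as in [12], and Bochner's formula, as in [10]. Its key ingredient is a Hardy-type inequality for concave functions whose constant has no explicit dependence on the dimension (Lemma 3).

## 3. A locally-weighted algorithm

Let $\pi(dx)\propto e^{-U(x)}dx$ be a probability distribution on $\mathbb R^d$. We assume that $U$ is convex, finite on an open convex set, and infinite elsewhere. Every log-concave density has such a version. Let $X\sim\pi$, with covariance matrix $\Sigma$.

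For $v\neq0$, write $X=X^\perp+Rv$ with $X^\perp$ orthogonal to $v$. Call $v$ *normalized* if $\mathbb E\,\mathrm{var}(R\mid X^\perp)=1$. Every direction has a normalized multiple, which for the $i$-th axis is $\ell_ie_i$. By the law of total variance, a normalized vector satisfies
$$vv^{\mathsf T}\preceq\Sigma. \tag{2}$$

The algorithm takes normalized vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$ and a probability vector $\omega$ with $\omega_i\ge1/(2n)$. Its speed is governed by any number $T$ such that
$$\Sigma\preceq T\sum_{i=1}^n\omega_iv_iv_i^{\mathsf T}. \tag{3}$$
The restriction on $\omega$ is harmless: averaging an arbitrary $\omega$ with the uniform vector at most doubles $T$. By (2) and (3), $T\ge d$.

Let $\mathsf K=\{z=(x,u):U(x)<u\}$, an open convex set. Let $\mu$ be the probability distribution on $\mathsf K$ with density proportional to $e^{-u}$. Its $x$-marginal is $\pi$. Identify $v_i$ with $(v_i,0)$. The *$i$-chord* through $z$ is the bounded segment $\mathsf K\cap(z+\mathbb Rv_i)$, and the *room* in direction $i$ is
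$$s_i(z)=\sup\{r>0:\ z+rv_i\in\mathsf K\text{ and }z-rv_i\in\mathsf K\}.$$
Let $\hat s_i(z)$ be the largest $2^k$, $k\in\mathbb Z$, for which both points $z\pm2^kv_i$ lie in $\mathsf K$. Then $s_i/2\le\hat s_i\le s_i$. The weight function is
$$
\varpi_i(z)=\frac{\omega_i}{2}+\frac12\,\frac{\omega_i/\hat s_i(z)}{\sum_{j}\omega_j/\hat s_j(z)}. \tag{4}
$$
Write $\phi_s$ for the density of $\mathcal N(0,s^2)$.

> **Algorithm 1.** Transition $X_t\to X_{t+1}$, given $X_t=x$.
>
> 1. Draw $E\sim\mathrm{Exp}(1)$ and set $z=(x,U(x)+E)$.
> 2. Draw $i\sim\varpi(z)$ and $r\sim\mathcal N(0,\hat s_i(z)^2)$. Set $z'=z+rv_i$.
> 3. If $z'\in\mathsf K$, set $X_{t+1}=x+rv_i$ with probability
> $$\frac12\left(1\wedge\frac{\varpi_i(z')\,\phi_{\hat s_i(z')}(r)}{\varpi_i(z)\,\phi_{\hat s_i(z)}(r)}\right).$$
> In all other cases set $X_{t+1}=x$.

Steps 2 and 3 are a lazy version of Algorithm 2 of [15], applied to $\mu$. Let $\bar P$ denote the kernel of $\{X_t\}$.

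**Proposition 1.** *The kernel $\bar P$ is $\pi$-reversible and positive semidefinite.*

*Proof.* For $z$ and $z'=z+rv_i$ in $\mathsf K$, put
$$q_i(z,z')=\varpi_i(z)\phi_{\hat s_i(z)}(r)\wedge\varpi_i(z')\phi_{\hat s_i(z')}(r),$$
and put $q_i=0$ if $z'\notin\mathsf K$. At stationarity, accepted moves in direction $i$ have measure $\frac12q_i(z,z')\,\mu(dz)\,dr$. This measure is symmetric in $(z,z')$, because $\mu$ has constant density on each chord. Positivity follows from $\bar P(x,\{x\})\ge1/2$. ∎

The same computation gives
$$
\mathcal E_{\bar P}(f)=\frac14\sum_i\iint q_i(z,z+rv_i)\,\big(f(x+rv_i)-f(x)\big)^2\,dr\,\mu(dz). \tag{5}
$$

**Remark 1.** Each $\hat s_i$ is found by doubling or halving from $1$. By Lemma 1, this takes $O(1)$ evaluations of $U$ on average under $\mu$. An iteration runs $n$ such searches at $z$ and at most $n$ at $z'$. As in [15], they can be run in parallel. Our results count iterations, and we claim no gain in serial running time.

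## 4. The optimal kernel selection probability function

**Theorem 1.** *Let $\pi$ be log-concave and assume (3). For $\epsilon\in(0,1/2]$, set $T_\epsilon=CT\log^{10}(2n/\epsilon)$.*

*(i) For every bounded $f$,*
$$\mathrm{var}_\pi f\le T_\epsilon\,\mathcal E_{\bar P}(f)+\epsilon\|f\|_\infty^2 .$$

*(ii) If $\pi_0$ is $M$-warm, then $\|\pi_0\bar P^t-\pi\|_{\rm TV}\le\epsilon$ for all $t\ge CT\log^{11}(2nM/\epsilon)$.*

*(iii) If $X_0\sim\pi$, then for every bounded $f$ and every $t\geq1$,*
$$\mathbb E\Big(\frac1t\sum_{k=1}^tf(X_k)-\pi f\Big)^2\le\frac{4T_\epsilon}{t}\,\mathrm{var}_\pi f+2\epsilon\|f\|_\infty^2 .$$

The logarithms contain no condition number or noise level, and they do not contain $T$.

To state optimality, fix a *dictionary* $\mathsf V$, meaning a finite or infinite set of normalized vectors spanning $\mathbb R^d$. Let $T^\star$ be the infimum of the numbers $T$ satisfying (3), over all finite families in $\mathsf V$ and all probability vectors. Equivalently,
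$$
T^\star=\inf\Big\{\sum_ib_i:\ b_i\ge0,\ v_i\in\mathsf V,\ \Sigma\preceq\sum_ib_iv_iv_i^{\mathsf T}\Big\}. \tag{6}
$$

Let $\mathcal C_n$ be the class of mixtures $\int P_\theta\,\gamma(d\theta)$ in which each $P_\theta$ is $\pi$-reversible and moves only along $n$ directions $v_1(\theta),\dots,v_n(\theta)\in\mathsf V$. The mixing law $\gamma$ does not depend on the state. The choice among the $n$ directions and the length of the move may depend on it in any way.

If $|\mathsf V|\le n$, this class contains every reversible chain that moves along $\mathsf V$. If $\mathsf V$ contains all directions, it contains every locally-weighted aggregation, in the sense of [15], of $n$ symmetric random walk Metropolis kernels with arbitrary increment laws. To see this, let $\theta$ consist of one increment from each law, and let $P_\theta$ propose the selected increment with a fair random sign.

**Theorem 2.** *There is a universal constant $C_0$ such that, for every log-concave $\pi$, every dictionary $\mathsf V$ and every $n\ge\min(|\mathsf V|,C_0d)$,*
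$$
\frac{c\,T^\star}{\log^2(2n)}\ \le\ \inf_{P\in\mathcal C_n}t_{\rm mix}(P)\ \le\ C\,T^\star\log^{10}(2d).
$$
*The upper bound is achieved by Algorithm 1 with at most $C_0d$ directions. The lower bound holds for every $n\geq1$.*

Theorems 1 and 2 are proved in Sections 7.1 and 7.2. They show in particular that enlarging a well-chosen collection of $O(d)$ kernels brings only logarithmic gains. For the coordinate axes, (6) has the form announced in (1).

**Proposition 2.** *If $\mathsf V=\{\ell_1e_1,\dots,\ell_de_d\}$, then $S(\pi)\le T^\star\le2S(\pi)$.*

*Proof.* Let $\Gamma$ be the covariance matrix of $(X_i/\ell_i)_{i\le d}$. By (6) and semidefinite duality,
$$T^\star=\min\{\mathrm{tr}\,D:\ D\text{ diagonal},\ \Gamma\preceq D\}=\max\{\mathrm{tr}(\Gamma Y):\ 0\preceq Y,\ Y_{ii}=1\}.$$
For positive semidefinite $\Gamma$, Nesterov's theorem [18] places the last quantity between $1$ and $1.58$ times $\max_{\varepsilon\in\{-1,1\}^d}\varepsilon^{\mathsf T}\Gamma\varepsilon=S(\pi)$. ∎

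**Remark 2.** For the coordinate axes, taking $\omega_i\propto\ell_i^{-2}$ gives $T^\star\le\|\Sigma\|_{\rm op}\sum_i\ell_i^{-2}$. Suppose that $\pi$ is uniform on a convex body $\mathsf X$ containing a unit ball, with outer unit normal $\mathbf n$. Jensen's inequality for chord lengths gives $1/\ell_i\le\sqrt3\int_{\partial\mathsf X}|\mathbf n_i|/\mathrm{vol}(\mathsf X)$. The surface area is at most $d\,\mathrm{vol}(\mathsf X)$, so $T^\star\le3d^2\|\Sigma\|_{\rm op}$. The corresponding bound in [12] for the uniform random scan is $d^3\|\Sigma\|_{\rm op}$, up to logarithms.

## 5. Analysis of a canonical example

We return to Example 1. The distribution $\pi_\sigma$ is log-concave, being a linear image of the uniform distribution on a cube.

**Proposition 3.** *Let $d\ge2$ and $0<\sigma\le1$.*

*(i) Let $P_\omega=\sum_i\omega_iP_i$, where $\omega$ is any probability vector and $P_i$ is any $\pi_\sigma$-reversible kernel changing only coordinate $i$. Then*
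$$t_{\rm mix}(P_\omega)\ge\frac{d^3}{96\,\sigma^2}.$$

*(ii) Algorithm 1 with the coordinate axes and uniform $\omega$ satisfies*
$$t_{\rm mix}(\bar P)\le\frac{Cd^2\log^{10}(2d)}{\sigma^2}.$$

*Proof.* (i) Let $\varphi(x)=\max_jx_j$ and $\varphi_i(x)=\max_{j\ne i}x_j$. The kernel $P_i$ does not change $\varphi_i$, so
$$\mathcal E_{P_i}(\varphi)=\mathcal E_{P_i}(\varphi-\varphi_i)\le2\,\mathbb E(\varphi-\varphi_i)^2=\frac2d\cdot\frac{8\sigma^2}{(d+1)(d+2)}.$$
Indeed, $\varphi-\varphi_i$ vanishes unless $\zeta_i$ is the largest entry, and in that case it is $2\sigma$ times a $\mathrm{Beta}(1,d)$ spacing. Hence $\mathcal E_{P_\omega}(\varphi)\le16\sigma^2/d^3$. The variable $\varphi(X)=Z+\sigma\max_j\zeta_j$ has density at most $1/2$, and Lemma 5 gives the bound.

(ii) Conditioning further on $Z$ gives $\ell_i^2\ge\sigma^2/3$. Also $\|\Sigma\|_{\rm op}=(d+\sigma^2)/3$. So (3) holds with $T=2d^2/\sigma^2$. Apply (15), from the proof of Theorem 1, with $M=2$ and $\epsilon=1/12$. ∎

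The gain is at least $cd/\log^{10}(2d)$ at every noise level $\sigma\in(0,1]$. It is obtained even though the random scan may use exact Gibbs updates.

The next example shows that the offset in Theorem 1(i) cannot be removed by any choice of weights.

**Example 2.** For $\lambda\ge3$, let $\pi\propto e^{-x_1}$ on the triangle
$$\{0<x_1<\lambda,\ |x_2-x_1|<1-x_1/\lambda\}.$$
The covariance is bounded uniformly in $\lambda$. The density is bounded above and below on $(0,1/2)^2$, so $\ell_1,\ell_2\ge c$. Thus $T^\star\le C$ for the coordinate axes.

Put $r=\lambda-x_1$, whose density is proportional to $re^r$, and let $f=(1-r)_+$. A single-site move from $r$ to $r'$ satisfies $|r-r'|\le(r+r')/\lambda$. It therefore changes $f$ by at most $3/\lambda$. Every reversible single-site kernel has $\mathcal E_P(f)\le9\lambda^{-2}\pi(r<1)$, while $\mathrm{var}_\pi f\ge c\,\pi(r<1)$.

All these kernels have spectral gap at most $C/\lambda^2$, although the mixing time of Algorithm 1 stays bounded. This gives a rigorous instance of the difference between transient and asymptotic behaviour stressed in [15].

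## 6. Conclusion

For log-concave targets, the design of a locally-weighted sampler splits into two parts. The global part is the same semidefinite program as for a Gaussian target. The local part is the universal rule (4). Together they are optimal up to logarithms, and omitting the local part can cost a factor of nearly $d$.

The heuristic of [15] favours kernels whose proposals land where the density is high. Rule (4) instead favours the directions in which the density falls soonest, and takes short steps along them.

We have not optimized the powers of the logarithms. The recent dimension-free Poincaré inequality [4] would remove one of them. We have also treated the normalization of the $v_i$ and the vector $\omega$ as given tuning parameters. Their online estimation, non-reversible samplers, and targets concentrated near curved sets are not covered.

## 7. Supplementary Material

We use the following known results.

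- **(F1)** Marginals of log-concave functions are log-concave (Prékopa's theorem, see [6]).
- **(F2)** A log-concave density $m$ on $\mathbb R$ with standard deviation $\varsigma$ satisfies $m\le1/\varsigma$. It gives mass at most $e^{1-a}$ to points farther than $a\varsigma$ from its mean [14, Section 5]. If $m(r)e^{r^2/(2B)}$ is log-concave, then $\varsigma^2\le B$ [6].
- **(F3)** A log-concave probability density $\nu$ on $\mathbb R^p$ satisfies the Poincaré inequality $\mathrm{var}_\nu g\le A\int|\nabla g|^2d\nu$ with $A=C\log(2p)\,\|\mathrm{Cov}\,\nu\|_{\rm op}$ [11].
- **(F4)** Let $F_1,F_2$ be continuous on a convex body in $\mathbb R^p$, with positive integrals over it. Then there are points $z_0,z_1$ of the body and an affine $l\ge0$ on $[0,1]$ such that $\int_0^1F_j((1-r)z_0+rz_1)\,l(r)^{p-1}dr>0$ for $j=1,2$. This is the localization lemma of [13].
- **(F5)** Let $\nu$ have a smooth positive log-concave density on $\mathbb R^p$, and let $\mathcal L=\Delta+\nabla\log\nu\cdot\nabla$. Then $|\nabla e^{t\mathcal L}f|\le\|f\|_\infty/\sqrt{2t}$. For $g$ in the domain of $\mathcal L$, Bochner's formula gives $\int|\nabla^2g|_{\rm HS}^2\,d\nu\le\int(\mathcal Lg)^2d\nu$ [3].

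### 7.1 Proof of Theorem 1

Define
$$h=\Big(\sum_j\frac{\omega_j}{s_j}\Big)^{-1},\qquad W_i=\omega_i\Big(1+\frac h{s_i}\Big).$$
The rooms are concave by Lemma 1, so their harmonic mean $h$ is concave. Moreover,
$$\min_js_j\le h\le\frac{s_i}{\omega_i},\qquad\frac1{2n}\le W_i\le2,\qquad\varpi_i\ge\frac{W_i}4. \tag{7}$$

Regard $f$ as a function on $\mathsf K$. Let $f_i(z)$ be its average over the middle half of the $i$-chord through $z$. Lemma 2 gives
$$
\mathcal D:=\sum_i\int(f-f_i)^2\,W_i\,d\mu\le C\log^2(2n)\,\mathcal E_{\bar P}(f). \tag{8}
$$

It remains to bound the variance by $\mathcal D$. We damp $\mu$ near the boundary by the factor $1\wedge h/\tau$, which preserves log-concavity, and integrate by parts along chords. Differentiating this factor produces exactly the weights $\omega_ih/s_i$. We then remove the damping one scale at a time.

**Step 1: reductions.** By approximation in $L^2(\pi)$, it suffices to prove (i) for $f\in C_c^\infty(\mathbb R^d)$ with $|f|\le1$.

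The algorithm is invariant under linear changes of variables, so assume $\sum_i\omega_iv_iv_i^{\mathsf T}=I_d$. Then $\Sigma\preceq TI_d$, and $|v_i|^2\le T$ by (2). Rescale the $u$-axis so that the variance of $u$ is at most $T$. This does not affect the rooms, and it gives $\mathrm{Cov}\,\mu\preceq2TI_{d+1}$.

Write $\partial_i=v_i\cdot\nabla$. Since $f$ does not depend on $u$, every function $g$ of $z$ satisfies
$$
\nabla f\cdot\nabla g=\sum_i\omega_i\,\partial_if\,\partial_ig,\qquad
\sum_i\omega_i(\partial_ig)^2\le|\nabla g|^2,\qquad
\sum_i\omega_i|\nabla\partial_ig|^2\le|\nabla^2g|^2_{\rm HS}. \tag{9}
$$

Set
$$\eta=c_0(\epsilon/n)^2,\qquad\Lambda=\log(1/\eta),\qquad\rho=\Lambda\sqrt T,\qquad\tau_0=c_1\Lambda^{-2}.$$
The small universal constants $c_1$ and then $c_0$ are fixed in Step 4. Until then, $c$ and $C$ do not depend on them. We take $c_0$ small enough that $\eta\le\tau_0$.

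**Step 2: the damped measures.** By Lemma 1, all the $s_j$ exceed $1/(140n)$ outside an event of $\mu$-probability at most $1/20$. The same lemma gives
$$\int_{\{s_j>1/(140n)\}}s_j^{-1}\,d\mu\le1+7\log(140n)\le C\Lambda .$$
Markov's inequality then yields $\mu(h>c/\Lambda)\ge9/10$. Take $c_1$ small enough that $\tau_0\le c/\Lambda$.

For $\tau\in[\eta,\tau_0]$, let $w=1\wedge h/\tau$ and $\nu_\tau=w\mu$. This measure is log-concave, is dominated by $\mu$, and has mass at least $9/10$. After normalization, its covariance is at most $3TI_{d+1}$. By (F3) and $d\le n$, its Poincaré constant is at most $CT\Lambda$.

Each of the sets $\{s_i>1/70\}$ and $\{h>c/\Lambda\}$ carries at least half the mass of $\nu_\tau$. Apply Lemma 3 with $\eta^6$ in place of $\eta$. For $\delta>0$ and bounded nonnegative $G\in W^{1,1}_{\rm loc}(\mathsf K)$, we obtain
$$
\int_{\{s_i\le\delta\}}G\,d\nu_\tau\le C\delta\Lambda\int(G+\rho|\nabla G|)\,d\nu_\tau+\eta^6\|G\|_\infty, \tag{10}
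$$
$$
\int_{\{h\le\delta\}}G\,d\nu_\tau\le C\delta\Lambda^2\int(G+\rho|\nabla G|)\,d\nu_\tau+\eta^6\|G\|_\infty. \tag{11}
$$

**Step 3: smoothing at one scale.** Fix $\tau\in[\eta,\tau_0]$ and put $a=(\tau\Lambda^2\rho)^2\le\rho^2$. Let $g$ be given by Lemma 4 for $\nu_\tau$, $f$ and $a$. Write $\|\cdot\|$ for the norm of $L^2(\nu_\tau)$. Testing the equation of Lemma 4 against $f$ and against $g$ gives
$$Q:=\|f-g\|^2+a\|\nabla g\|^2=a\int\nabla f\cdot\nabla g\,d\nu_\tau .$$
In particular, $\|\nabla g\|\le\sqrt{Q/a}$ and $\|\nabla^2g\|\le\sqrt Q/a$. We claim that
$$Q\le\bar Q:=CT\Lambda^6\,\mathcal D+\eta. \tag{12}$$
We may assume $Q\ge\eta$.

We first bound $\Theta:=\sum_i\omega_i\int(\partial_ig)^2s_i^{-1}\,d\nu_\tau$, using
$$\frac1s\le1+\int_{\eta^4}^1\mathbf 1_{\{s\le\delta\}}\frac{d\delta}{\delta^2}+\frac1s\mathbf 1_{\{s\le\eta^4\}}.$$
For the middle term, apply (10) to $G=(\partial_ig)^2$. Lemma 4 and (9) give $\omega_i\|G\|_\infty\le4/a$. For the last term, use $w/s_i\le1/(\tau\omega_i)\le2n/\eta$ and $\mu(s_i\le\eta^4)\le7\eta^4$. With (9) and Cauchy–Schwarz, this gives
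$$
\Theta\le C\Lambda^2\big(\|\nabla g\|^2+\rho\|\nabla g\|\,\|\nabla^2g\|\big)+\frac{4n\eta^2+56n^2\eta^3}{a}\le\frac{C\Lambda^2\rho\,Q}{a^{3/2}}. \tag{13}
$$
The last inequality uses $n^2\eta\le1$, $\eta\le Q$ and $\sqrt a\le\rho$.

On each $i$-chord, $w$ is concave and nonnegative, so $|\partial_iw|\le w/s_i$. By (7), $w$ tends to zero at both ends. The function $f_i$ and the density of $\mu$ are constant on the chord. On almost every chord, $\partial_ig$ is bounded and locally absolutely continuous, and $w\,\partial_i^2g$ is integrable. Integration by parts therefore has no boundary term:
$$
\frac Qa=-\sum_i\omega_i\int(f-f_i)\big(w\,\partial_i^2g+\partial_iw\,\partial_ig\big)\,d\mu .
$$

Since $(\partial_i^2g)^2\le T|\nabla\partial_ig|^2$, the terms containing $\partial_i^2g$ contribute at most $\sqrt{T\mathcal D}\,\|\nabla^2g\|$. Since $\omega_iw/s_i\le W_i/\tau$, the other terms contribute at most
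$$\Big(\sum_i\omega_i\int(f-f_i)^2\frac w{s_i}\,d\mu\Big)^{1/2}\Theta^{1/2}\le\sqrt{\mathcal D\Theta/\tau}.$$
Together with (13), these bounds give
$$Q\le\sqrt{T\mathcal DQ}+C\sqrt{\mathcal DQ\,\Lambda^2\rho\sqrt a/\tau}.$$
As $\Lambda^2\rho\sqrt a/\tau=T\Lambda^6$, this proves (12).

**Step 4: removing the damping.** Let $\bar f$ be the mean of $f$ under the normalized measure $\nu_{\tau_0}$. Put
$$N=\int(f-\bar f)^2d\mu,\qquad N_\tau=\int(f-\bar f)^2d\nu_\tau .$$
Then $\mathrm{var}_\pi f\le N$ and $N_\tau\le N$. At $\tau=\tau_0$ we have $a=c_1^2\Lambda^2T$, so the Poincaré inequality for $g$ gives
$$N_{\tau_0}\le2\|f-g\|^2+CT\Lambda\|\nabla g\|^2\le Cc_1^{-2}\bar Q.$$

Now take $\eta\le\tau\le\tau_0/2$, with the corresponding $a$ and $g$. Testing the equation of Lemma 4 against $g-\bar f$ shows that $\|g-\bar f\|^2\le N_\tau\le N$. The measures $\nu_\tau$ and $\nu_{2\tau}$ agree on $\{h>2\tau\}$. Applying (11) to $G=(g-\bar f)^2$, and recalling that $\tau\Lambda^2\rho=\sqrt a$, we get
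$$
N_\tau-N_{2\tau}\le2\bar Q+2\int_{\{h\le2\tau\}}(g-\bar f)^2\,d\nu_\tau\le C\bar Q+C\tau\Lambda^2N+C\sqrt{N\bar Q}.
$$

Sum over the values $\tau=2^{-k}\tau_0\ge\eta$ with $k\ge1$. There are at most $2\Lambda$ of them, and their sum is at most $\tau_0$. For the smallest scale reached, (7) and Lemma 1 give $N-N_\tau\le4\mu(h\le2\eta)\le56n\eta$. Hence
$$N\le Cc_1N+C(c_1^{-2}+\Lambda)\bar Q+C\Lambda\sqrt{N\bar Q}+56n\eta .$$

Fix $c_1$ so that the first term is at most $N/2$. Then
$$N\le C\Lambda^2\bar Q+Cn\eta\le CT\Lambda^8\mathcal D+C(\Lambda^2+n)\eta .$$
Fix $c_0$ so that the last term is at most $\epsilon$. Since $\Lambda\le C\log(2n/\epsilon)$, part (i) follows from (8).

**Step 5: parts (ii) and (iii).** Positivity of $\bar P$ gives $\mathrm{var}_\pi(\bar Pf)\le\mathrm{var}_\pi f-\mathcal E_{\bar P}(f)$. Also, $\bar P$ does not increase the supremum norm. Iterating (i) therefore yields
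$$\mathrm{var}_\pi(\bar P^tf)\le(1-1/T_\epsilon)^t\,\mathrm{var}_\pi f+\epsilon\|f\|_\infty^2. \tag{14}$$

Take $f=d\pi_0/d\pi\le M$, whose variance is at most $M$, and replace $\epsilon$ by $(\epsilon/M)^2$. Since $\|\pi_0\bar P^t-\pi\|_{\rm TV}^2\le\frac14\mathrm{var}_\pi(\bar P^tf)$, the distance is at most $\epsilon$ once
$$t\ge T_{(\epsilon/M)^2}\,\log(M/\epsilon^2). \tag{15}$$
This proves (ii).

For (iii), the lag-$k$ autocovariance lies between $0$ and $\mathrm{var}_\pi(\bar P^{\lfloor k/2\rfloor}f)$. The mean square error is at most $2/t$ times the sum of the autocovariances over $0\le k<t$. Now apply (14). ∎

### 7.2 Proof of Theorem 2

**Lower bound.** Let $P\in\mathcal C_n$. Draw $\theta\sim\gamma$ and $X_0\sim\pi$ independently, and let $X_1\sim P_\theta(X_0,\cdot)$. Write $X_1-X_0=R\,v_I(\theta)$.

Condition on $\theta$. Let $L_i(z)$ be the length of the chord through $z$ in direction $v_i(\theta)$, measured in units of that vector. Put
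$$\Psi(x)=\mathbb E\,\max_{i\le n}L_i(x,U(x)+E)^2,\qquad E\sim\mathrm{Exp}(1).$$
If $U(X_1)\le U(X_0)$, then $(X_1,u)$ lies on the chord through $(X_0,u)$ for every $u>U(X_0)$. In that case $R^2\le\Psi(X_0)$. Otherwise $R^2\le\Psi(X_1)$, for the same reason.

Given $\theta$, both $X_0$ and $X_1$ have law $\pi$. Lemma 1 and a union bound give
$$\mathbb ER^2\le2\,\mathbb E_\theta\int\max_{i\le n}L_i^2\,d\mu\le C\log^2(2n).$$

We may assume $\mathbb ER^2>0$, since otherwise the chain never moves. Then
$$\mathbb E(X_1-X_0)(X_1-X_0)^{\mathsf T}=(\mathbb ER^2)\,\Gamma,$$
where $\Gamma$ is the barycentre of a probability measure on the bounded set $\{vv^{\mathsf T}:v\in\mathsf V\}$. In finite dimension, $\Gamma$ lies in the convex hull of that set.

By definition of $T^\star$, the inequality $\Sigma\preceq(T^\star/2)\Gamma$ fails. So there is a vector $b$ with $b^{\mathsf T}\Sigma b=1$ and $b^{\mathsf T}\Gamma b\le2/T^\star$. The function $\varphi(x)=b\cdot x$ then satisfies $\mathcal E_P(\varphi)\le C\log^2(2n)/T^\star$. By (F1) and (F2), $\varphi(X)$ has density at most $1$. Lemma 5 gives the lower bound.

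**Upper bound.** Choose finitely many distinct $v_i\in\mathsf V$ and a probability vector $\omega$ satisfying (3) with $T=2T^\star$.

We reduce their number by the sparsification theorem of [8]. For positive semidefinite $p\times p$ matrices $B_i$, it provides weights $y_i\ge0$, at most $Cp$ of them nonzero, such that
$$\sum_iB_i\preceq\sum_iy_iB_i\preceq\tfrac32\sum_iB_i.$$
Apply it to the block-diagonal matrices $B_i=\omega_i\,\mathrm{diag}(v_iv_i^{\mathsf T},1)$. The probability vector proportional to $y_i\omega_i$ has at most $C_0d$ nonzero entries and satisfies (3) with $T=3T^\star$.

Averaging it with the uniform vector on its support gives admissible inputs for Algorithm 1 with $T=6T^\star$. The resulting kernel belongs to $\mathcal C_n$. Apply (15) with $M=2$ and $\epsilon=1/12$. ∎

## 8. Technical Lemmas

**Lemma 1.** *Let $v$ be normalized. The room $s$ and the chord length $L$ in direction $v$, measured in units of $v$, are concave on $\mathsf K$. Moreover,*
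$$\mu(s\le\delta)\le7\delta\quad(\delta>0),\qquad\mu(L>r)\le e^{-r/6}\quad(r\ge6).$$

*Proof.* The distances to the two ends of the chord are concave because $\mathsf K$ is convex. Their minimum is $s$ and their sum is $L$.

For any positive concave $\psi$ on $\mathsf K$, the function $r\mapsto\mu(\psi>r)$ is log-concave by (F1) and equals $1$ at $0$. Hence
$$\mu(\psi>r)\le\mu(\psi>\delta)^{r/\delta}\qquad(r\ge\delta). \tag{16}$$

Given its chord, a point with law $\mu$ is uniform on that chord. Therefore
$$\mathbb Es^2=\mathbb EL^2/12=\mathbb E\,\mathrm{var}(R\mid X^\perp,u)\le1.$$
It follows that $\mu(L>6)\le1/3$, and (16) gives the bound on $L$.

Next condition on $X^\perp$, and let $R$ have conditional density $m$ and variance $\varsigma^2$. Integrating over the levels of $m$ gives $\mathbb E[1/L\mid X^\perp]=\sup m\le1/\varsigma$. By Jensen's inequality, $\mathbb E[L^2\mid X^\perp]\ge\varsigma^2$. Thus $\mathbb Es^2\ge1/12$.

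If $\mu(s>\delta)=e^{-\beta}$, then (16) yields $1/12\le\delta^2+2\delta^2/\beta^2$. For $\delta\le1/5$ this forces $\beta\le7\delta$, so $\mu(s\le\delta)\le7\delta$. For larger $\delta$ the claim is trivial. ∎

**Lemma 2.** *Inequality (8) holds for every bounded measurable $f$.*

*Proof.* Fix $i$ and an $i$-chord, identified with $(0,L)$. By (5), it suffices to prove
$$\int_0^L(f-f_i)^2W_i\le C\log^2(2n)\,\mathcal I,\qquad\mathcal I:=\iint q_i(r,r')\,(f(r)-f(r'))^2\,dr\,dr' .$$
By symmetry, we only need to bound the integral over $(0,L/2]$.

For $k\ge0$, let $J_k=[2^{-k-2}L,\ 3\cdot2^{-k-2}L]$ be the middle half of $(0,2^{-k}L)$. These intervals cover $(0,L/2]$, and no point belongs to more than two of them. Consecutive intervals overlap in at least a quarter of each.

The function $H=s_iW_i=\omega_i(s_i+h)$ is positive and concave. Let $H_k$ be its value at the midpoint of $J_k$, where $s_i=|J_k|$. Concavity gives $H\le2H_k$ on $(0,2^{-k}L)$ and $H\ge H_k/2$ on $J_k$. Combining the first of these bounds with $1/(2n)\le W_i\le2$, we get
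$$H_k\le\kappa_{k-j}^2\,H_j\quad(j\le k),\qquad\text{where }\kappa_l^2:=\min(2,\ 4n2^{-l}).$$
Note that $\sum_{l\ge0}\kappa_l\le C\log(2n)$.

On $J_k$, both $s_i$ and $\hat s_i$ are within constant factors of $|J_k|$, and $W_i$ is within a constant factor of $H_k/|J_k|$. By (7), $q_i\ge cH_k/|J_k|^2$ on $J_k\times J_k$. Let $D_k$ be the variance of $f$ under the uniform law on $J_k$. Then
$$\sum_kH_kD_k\le C\,\mathcal I.$$

Because of the overlap, the averages of $f$ on $J_j$ and $J_{j+1}$ differ by at most $C(\sqrt{D_j}+\sqrt{D_{j+1}})$. The average on $J_0$ is $f_i$. Consequently,
$$\int_{J_k}(f-f_i)^2W_i\le CH_k\Big(\sum_{j\le k}\sqrt{D_j}\Big)^2\le C\Big(\sum_{j\le k}\kappa_{k-j}\sqrt{H_jD_j}\Big)^2 .$$
Sum over $k$ and apply Young's convolution inequality. ∎

The next lemma says that a function cannot concentrate where a concave function is small unless its gradient is large.

**Lemma 3.** *Let $\nu$ be a probability distribution on $\mathbb R^p$ whose density is log-concave and positive exactly on an open convex set $\mathsf K$. Suppose its Poincaré constant is at most $A$. Let $s:\mathsf K\to(0,\infty)$ be concave, with $\nu(s>b)\ge1/2$ for some $b>0$. Let $0<\eta\le1/10$ and $\Lambda=\log(1/\eta)$. Then, for all $\delta>0$ and all bounded nonnegative $G\in W^{1,1}_{\rm loc}(\mathsf K)$,*
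$$
\int_{\{s\le\delta\}}G\,d\nu\le\frac{C\delta\Lambda}{b}\int\big(G+\sqrt{A\Lambda}\,|\nabla G|\big)\,d\nu+\eta\|G\|_\infty .
$$

*Proof.* By scaling, assume $b=1$ and $0\le G\le1$. Assume also $\delta<1/16$, since otherwise the claim is trivial. Put $B=10A\Lambda$.

*Step 1: one dimension.* Let $m$ be a log-concave probability density on a segment, with standard deviation $\varsigma$. Let $s>0$ be concave on the segment, with $\int(s\wedge1)\,dm>1/8$, and let $G$ be $C^1$.

By (F2), there is a closed subinterval $J$ with $|J|\le C\Lambda\varsigma$ and $m(J^c)\le\eta/2$. Since $m(s\ge1/16)>1/16>\eta/2$, some $r_0\in J$ has $s(r_0)\ge1/16$. If $r$ lies between $r_0$ and an endpoint $r_1$ of $J$, concavity gives $s(r)\ge|r_1-r|/(16|J|)$. Hence
$$|J\cap\{s<2\delta\}|\le64\,\delta|J|\le C\delta\Lambda\varsigma .$$

Between any two points $r,r'$, we have $m\ge m(r)\wedge m(r')\ge\varsigma\,m(r)m(r')$. Therefore
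$$m(r)m(r')G(r)\le m(r)m(r')G(r')+\varsigma^{-1}\int|G'|\,dm .$$
Multiply by $m(r')$ and integrate in $r'$. We have $m\le1/\varsigma$, and $\int m^2\ge c/\varsigma$ by the Chebyshev and Cauchy–Schwarz inequalities. It follows that
$$m(r)G(r)\le C\varsigma^{-1}\int(G+\varsigma|G'|)\,dm.$$
Integrating over $J\cap\{s<2\delta\}$ gives
$$\int_{\{s<2\delta\}}G\,dm\le C_2\,\delta\Lambda\int(G+\varsigma|G'|)\,dm+\eta/2, \tag{17}$$
with a universal constant $C_2$.

*Step 2: strongly log-concave measures.* Let $\nu'$ be a probability density, positive exactly on $\mathsf K$, such that $\nu'(z)e^{|z|^2/(2B)}$ is log-concave and $\nu'(s>1)>1/8$. We claim that
$$\int_{\{s\le\delta\}}G\,d\nu'\le C_2\,\delta\Lambda\int(G+\sqrt B\,|\nabla G|)\,d\nu'+\eta/2. \tag{18}$$

Exhaust $\mathsf K$ by compact convex subsets, condition $\nu'$ on them, and mollify $G$. This reduces the claim to a convex body on which $\nu'$ and $s$ are continuous and $G$ is $C^1$. Choose a continuous $\chi$ with $\mathbf 1_{[0,\delta]}\le\chi\le\mathbf 1_{[0,2\delta)}$ on $[0,\infty)$. If (18) fails, both
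$$F_1=(s\wedge1-1/8)\,\nu'\qquad\text{and}\qquad F_2=\big(\chi(s)G-C_2\delta\Lambda(G+\sqrt B|\nabla G|)-\eta/2\big)\,\nu'$$
have positive integrals.

Apply (F4). The resulting segment is not a point, since $F_1>0$ implies $\chi(s)=0$ and hence $F_2<0$. Parametrize it by arc length. The probability density proportional to $\nu'l^{p-1}$ is log-concave and has variance at most $B$, by (F2). This contradicts (17).

*Step 3: the general case.* We decompose $\nu$ by a Gaussian observation, as in stochastic localization [9]. Let $Y=Z+\sqrt B\,\xi$, with $Z\sim\nu$ and $\xi$ an independent standard Gaussian vector. Let $\nu_y$ be the law of $Z$ given $Y=y$. Step 2 applies to $\nu_y$ unless $y$ belongs to
$$\mathsf B=\{y:\nu_y(s>1)\le1/8\}.$$
Since $\nu=\mathbb E\,\nu_Y$, it suffices to prove that $\beta:=\mathbb P(Y\in\mathsf B)\le\eta/2$. Assume $\beta>0$.

Let $\psi(z)=\mathbb P(z+\sqrt B\,\xi\in\mathsf B)$. Then
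$$\int\psi\,d\nu=\beta,\qquad\int_{\{s>1\}}\psi\,d\nu\le\beta/8.$$
Write $e=\int\sqrt\psi\,d\nu$ and $\upsilon=\mathrm{var}_\nu\sqrt\psi=\beta-e^2$. The triangle inequality in $L^2(\nu)$ on $\{s>1\}$ gives $e/\sqrt2\le\sqrt{\beta/8}+\sqrt\upsilon$. Thus $e^2\le\beta/2+4\upsilon$, and so $\upsilon\ge\beta/10$.

On the other hand, $\nabla\psi(z)=B^{-1/2}\,\mathbb E[\xi;\ z+\sqrt B\xi\in\mathsf B]$. For any event $F$ of positive probability, Jensen's inequality applied to $e^{\theta\cdot\xi}$ gives $|\mathbb E[\xi\mid F]|^2\le2\log(1/\mathbb P(F))$. Hence $|\nabla\psi|^2\le2B^{-1}\psi^2\log(1/\psi)$. The Poincaré inequality and concavity of $r\log(1/r)$ now yield
$$\frac\beta{10}\le\upsilon\le\frac A{2B}\int\psi\log\frac1\psi\,d\nu\le\frac{\beta\log(1/\beta)}{20\Lambda}.$$
Therefore $\beta\le\eta^2\le\eta/2$. ∎

**Lemma 4.** *Let $\nu$ be a finite measure on $\mathbb R^p$ whose density is log-concave and positive exactly on an open convex set $\mathsf K$. Let $f$ be smooth with bounded derivatives and $|f|\le1$, and let $a>0$. There is a Lipschitz function $g$, belonging to $W^{2,2}_{\rm loc}(\mathsf K)$, such that*
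$$\int(f-g)\varphi\,d\nu=a\int\nabla g\cdot\nabla\varphi\,d\nu$$
*for all bounded Lipschitz $\varphi$, and*
$$|g|\le1,\qquad|\nabla g|\le\frac2{\sqrt a},\qquad a^2\int|\nabla^2g|^2_{\rm HS}\,d\nu\le\int(f-g)^2\,d\nu .$$

*Proof.* Normalize $\nu$ and let $\nu_j=\nu*\mathcal N(0,I_p/j)$. Let $\mathcal L_j$ be its generator, as in (F5). Define
$$g_j=(1-a\mathcal L_j)^{-1}f=\int_0^\infty e^{-r}e^{ar\mathcal L_j}f\,dr.$$
Integration by parts and (F5) give all the assertions for $(g_j,\nu_j)$.

Along a subsequence, $g_j$ converges locally uniformly to some $g$, and $\nabla g_j\to\nabla g$ weak-$*$ in $L^\infty$. The densities of $\nu_j$ converge to that of $\nu$ in $L^1$, and locally uniformly on $\mathsf K$. The Hessians are therefore bounded in $L^2_{\rm loc}(\mathsf K)$, and their bound passes to the limit by weak lower semicontinuity.

The two uniform bounds also pass to the limit. So does the equation, by the $L^1$ convergence of the densities and the weak-$*$ convergence of the gradients. ∎
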